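# Sharp Strong Gaussian Approximation for Federated Learning with Adaptive Communication and Partial Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server that monitors training can also react to it, by changing how long clients work and which clients take part. Existing almost-sure Gaussian approximations for averaged Local SGD exclude such feedback and require more than four noise moments. We prove an approximation that allows history-dependent local step counts and history-dependent client sampling. The Gaussian process follows the exact random covariance clock, which need not stabilize. For deterministic polynomial schedules with full participation, we determine the exact range of admissible exponents. Within that range, a tail condition slightly stronger than finite variance is necessary and sufficient. Nonmonotone schedules require one further tail condition, which is also necessary. The main tool is a sequential coupling of a vector martingale to a conditionally Gaussian martingale with the same predictable covariances. It yields confidence sequences with asymptotically exact coverage and no inflation factor.

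## 1 Introduction

In federated averaging, clients take several stochastic-gradient steps between communications (McMahan et al., 2017). The Polyak–Ruppert average of the synchronized models is a natural estimator (Polyak & Juditsky, 1992), and Li et al. (2022) prove a functional central limit theorem for it. Bonnerjee et al. (2025, Theorems 3.1 and 3.2) obtain path couplings in probability for a fixed synchronization period. Levin et al. (2026) give Berry–Esseen bounds for the last iterate of federated linear stochastic approximation with deterministically growing periods.

Monitoring over an unbounded horizon calls for an almost-sure approximation (Waudby-Smith et al., 2024). Xie et al. (2024, Theorem 3.1) prove one, with rates, for centralized stochastic approximation. The closest result to ours is Theorem 1 of Anonymous (2027). It treats Local SGD with effective steps of order $m^{-a}$, deterministic local step counts of order $m^b$, and a gradient that is linear up to order $1+\lambda$. It assumes full participation, mean-square stability, $b<a(1+\lambda)-1$, and noise moments of order greater than $2/(1-a)>4$. Xie et al. need the same moment order to reach the inference scale. Anonymous (2027, Section 4) leaves random participation and random communication open.

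In those settings the accumulated noise is a vector martingale whose covariance is random in both size and shape. The invariance principles of Monrad & Philipp (1991) and Zhang (2004) require the shape to converge. The fixed-time coupling of Cattaneo et al. (2022) pays for the distance between the quadratic variation and a matrix known at time zero. An adaptive server need not provide either kind of stability.

Theorem 1 gives the approximation without such stability. It contains the theorem of Anonymous (2027) and improves it in four ways.

1. Local step counts and sampling probabilities may depend on the client and on the whole past.
2. For bounded or nondecreasing schedules, the moment assumption reduces to $\mathbb E[Y^2;Y>u]=o(1/\sqrt{\log\log u})$, where $Y$ is the size of the gradient noise at the optimum.
3. The polynomial range grows to $b<2a-1$, $a(1+\lambda)+\lambda b>1$.
4. Mean-square stability is not assumed. The result holds on the event that the iterates converge.

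Theorem 2 shows that the tail conditions and the exponent range are exact, boundaries included. Its lower bounds apply to every coupling.

The coupling in Lemma 4 stores the running approximation error in an auxiliary vector that stays exactly Gaussian and independent of the training history. Its one-step estimate is Lindeberg's replacement bound with Gaussian smoothing, as used in Yurinskii-type couplings (Cattaneo et al., 2022). Steering a walk so as to preserve a Gaussian law also appears in discrepancy theory (Liu et al., 2022). Our treatment of tails adapts ideas developed for i.i.d. sums: truncated variances (Major, 1979), and multilevel truncation and comparison of extremes (Einmahl, 1989; Dierickx & Einmahl, 2016).

Section 2 states the model and results. Appendix A contains the proofs.

## 2 Methodology

### 2.1 Problem setup

There are $K$ clients, with weights $p_k>0$ summing to one. Client $k$ has data law $\mathcal P_k$ and a jointly measurable stochastic gradient $\nabla f_k(x;\xi)$ with mean $\nabla f_k(x)$. The target $x^\star\in\mathbb R^d$ is a stationary point of $f=\sum_kp_kf_k$.

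Let $\mathcal F_m$ be the history before round $m$, and write $\mathbb E_m=\mathbb E[\,\cdot\mid\mathcal F_m]$. Round $m$ uses:

- $\mathcal F_m$-measurable step counts $E_{m,k}\in\{1,2,\dots\}$;
- random aggregation weights $w_{m,k}\in[0,\bar w]$, where $\bar w$ is a constant and $\mathbb E_mw_{m,k}=p_k$;
- independent samples $\xi_{m,k,i}\sim\mathcal P_k$, independent of $(\mathcal F_m,w_m)$.

A client with weight zero is inactive. The weights may be dependent across clients. From a deterministic $x_0$, and with $x^k_{m,0}=x_m$, the updates are

$$
x^k_{m,i+1}=x^k_{m,i}-\frac{\gamma_m}{E_{m,k}}\nabla f_k(x^k_{m,i};\xi_{m,k,i}),\qquad
x_{m+1}=x_m+\sum_kw_{m,k}\big(x^k_{m,E_{m,k}}-x_m\big).\tag{1}
$$

Normalizing by the client's own step count follows Wang et al. (2020). Taking $w_{m,k}=p_k$ and deterministic $E_{m,k}=E_m$ gives the algorithm of Anonymous (2027).

Formally, $\mathcal F_m=\sigma(U_0,\dots,U_m)$. Each $U_m$ takes values in a standard Borel space, and $U_{m+1}$ records the weights, samples and any side information of round $m$. We call $(U_m)$ the *run*. Put $s_m=x_m-x^\star$ and $\bar y_T=T^{-1}\sum_{m=1}^Tx_m$.

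### 2.2 Gaussian approximation

For independent $\xi^k\sim\mathcal P_k$, let

$$
g_k=\nabla f_k(x^\star),\qquad \epsilon_k=\nabla f_k(x^\star;\xi^k)-g_k,\qquad S_k=\operatorname{Cov}(\epsilon_k),\qquad Y=\max_k\|\epsilon_k\|.
$$

Fix a closed ball $\mathcal B$ of radius $B>0$ around $x^\star$.

**Assumption 1 (Local linearization).** For some symmetric $G\succ0$, $\lambda\in(0,1]$ and $L_R<\infty$,

$$
\|\nabla f(x)-G(x-x^\star)\|\le L_R\|x-x^\star\|^{1+\lambda},\qquad x\in\mathcal B.\tag{2}
$$

**Assumption 2 (Second moments).** We have $\mathbb EY^2<\infty$ and, for every $k$,

$$
\mathbb E\|\nabla f_k(x;\xi^k)-\nabla f_k(y;\xi^k)\|^2\le L^2\|x-y\|^2,\qquad x,y\in\mathcal B.\tag{3}
$$

**Assumption 3 (Step sizes).** The sequence $\gamma_m$ is deterministic and nonincreasing, with $\gamma_m\asymp(m+1)^{-a}$ for some $a\in(1/2,1)$.

Client selection creates the noise $\chi_m=\sum_kw_{m,k}g_k$, which has conditional mean zero. Define

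$$
\Gamma_m=G^{-1}\Big\{\sum_k\frac{\mathbb E_mw_{m,k}^2}{E_{m,k}}S_k+\mathbb E_m\chi_m\chi_m^\top\Big\}G^{-1},\qquad
h_m=\sum_k\frac{p_k}{E_{m,k}}+\mathbb E_m\|\chi_m\|^2.\tag{4}
$$

The matrix clock is $V_T=\sum_{m<T}\Gamma_m$, and the scalar clock is $v_T=\sum_{m<T}h_m$. We always have $0<h_m\le C$ and $\operatorname{tr}\Gamma_m\le Ch_m$. If no $S_k$ vanishes, then $\operatorname{tr}V_T\asymp v_T$. Under full participation with common step counts, $h_m=1/E_m$ and $\Gamma_m=h_m\Sigma$, where $\Sigma=G^{-1}(\sum_kp_k^2S_k)G^{-1}$.

Let $\Omega_0$ be the event that $s_m\to0$ and that, for some $\kappa>0$ and all large $T$,

$$
v_T\ge T^{2-2a+\kappa},\tag{C1}
$$

$$
(v_T/T)^\lambda\le T^{a(1+\lambda)-1-\kappa},\tag{C2}
$$

$$
v_T-v_{T-\lceil T^a\rceil}\le T^{-\kappa}v_T.\tag{C3}
$$

Condition (C1) controls client drift, and (C2) controls nonlinearity. Condition (C3) says that only a small part of the variance arrives during the last relaxation time of the algorithm.

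Let $\Omega_{\rm mon}$ be the event that $\min_k\inf_{m'\ge m\ge0}E_{m',k}/E_{m,k}>0$. It contains all bounded, eventually nondecreasing and polynomial schedules.

Finally, set $\tau(u)=\mathbb E[Y^2;Y>u]$ and $\pi_i=4^i\,\mathbb P(Y>2^i)$. The two tail conditions are

$$
\tau(u)\sqrt{\log\log u}\to0\quad(u\to\infty),\tag{T}
$$

$$
\sum_{j\ge1}\sup_{i\ge j}\pi_i<\infty.\tag{J}
$$

Condition (T) follows from $\mathbb EY^2\sqrt{\log\log(3+Y)}<\infty$. Both follow from $\mathbb EY^2\log(1+Y)<\infty$.

**Theorem 1 (Strong approximation on a random matrix clock).** *Suppose Assumptions 1–3 and (T) hold. Some probability space carries a copy of the run, a filtration $\mathcal G_m\supseteq\mathcal F_m$, and $\mathcal G_{m+1}$-measurable vectors $Z_m\sim N(0,I_d)$ independent of $\mathcal G_m$, such that*

$$
T(\bar y_T-x^\star)=\sum_{m<T}\Gamma_m^{1/2}Z_m+o(\sqrt{v_T})\tag{5}
$$

*almost surely on $\Omega_0\cap\Omega_{\rm mon}$. If (J) also holds, then (5) holds almost surely on $\Omega_0$.*

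*Under full participation with common, possibly adaptive, step counts, there is a standard Brownian motion $W$ for which (5) reads*

$$
T(\bar y_T-x^\star)=\Sigma^{1/2}W(v_T)+o(\sqrt{v_T}).\tag{6}
$$

The $Z_m$ are i.i.d., and each $\Gamma_m$ is determined before $Z_m$ is drawn. Gaussian martingale boundaries therefore apply directly to the leading term of (5).

Under full participation with $E_m\asymp(m+1)^b$, conditions (C1)–(C3) are equivalent to

$$
0\le b<2a-1,\qquad a(1+\lambda)+\lambda b>1.\tag{7}
$$

Logarithmic factors in $E_m$ do not change this. The hypotheses of Anonymous (2027, Theorem 1) imply (7), (T) and $\mathbb P(\Omega_0\cap\Omega_{\rm mon})=1$, and its conclusion is (6). That theorem forces $b<\lambda$. In contrast, (7) admits every $b\in[0,1)$ for every $\lambda$ once $a$ is close to one. The gain arises because longer rounds reduce the variance of the iterates, and with it the nonlinear error.

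For the converse, say that (6) is *attainable* if it holds almost surely under some coupling of the run with a Brownian motion. *Mean estimation* means $d=K=1$ and $\nabla f(x;\xi)=x+\xi$, with $\xi$ centered and of finite variance.

**Theorem 2 (Sharpness).** *Consider full participation, deterministic common step counts, and any step sizes satisfying Assumption 3.*

*(a) Suppose Assumptions 1–2 hold, $s_m\to0$ almost surely, and $E_m\asymp(m+1)^b$ with (7). Then (6) is attainable if and only if (T) holds.*

*(b) Suppose $E_m\asymp(m+1)^b$ with $b\ge0$, and $(a,b,\lambda)$ violates (7). Then (6) is unattainable for some strongly convex problem with Gaussian noise that satisfies Assumptions 1–2.*

*(c) If $1-a<b<1$, some schedule with $E_m\le\lceil(m+1)^b\rceil$ and $v_T\asymp T^{1-b}$ makes (6) unattainable for Gaussian mean estimation.*

*(d) For mean estimation with any noise law violating (J), and any $b>0$, some schedule with $E_m\le(m+1)^b$ makes (6) unattainable.*

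The iterates converge almost surely in (b)–(d), by Proposition 1. Part (d) is a separate obstruction from (a). A symmetric law whose nonzero atoms lie at $\pm2^i$, with masses $4^{-i}/i$ for $i=2,4,8,\dots$, satisfies (T) and violates (J).

### 2.3 Asymptotic anytime-valid inference

Given an estimator $\widehat V_T\succeq0$, a level $\alpha\in(0,1)$ and a deterministic $\rho>0$, let $\mathcal C_T^\rho$ be the set of $\theta$ satisfying

$$
T^2(\bar y_T-\theta)^\top(\widehat V_T+\rho I)^{-1}(\bar y_T-\theta)\le\log\frac{\det(I+\widehat V_T/\rho)}{\alpha^2}.\tag{8}
$$

This is the normal-mixture boundary of Robbins & Siegmund (1970), in the matrix form used by Abbasi-Yadkori et al. (2011).

**Corollary 1 (Exact asymptotic coverage).** *In Theorem 1, suppose the event on which (5) is asserted has probability one. Suppose also that, almost surely, $\liminf_T\lambda_{\min}(V_T)/v_T>0$ and $\|\widehat V_T-V_T\|=o(v_T)$. Then*

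$$
\lim_{\rho\to\infty}\mathbb P\big(x^\star\in\mathcal C_T^\rho\text{ for all }T\ge1\big)=1-\alpha.
$$

The parameter $\rho$ takes the place of a monitoring start: the regions are conservative until $v_T$ is of order $\rho$. Substituting strongly consistent estimates of $G$, $S_k$ and $g_k$ into (4) gives a valid $\widehat V_T$ whenever $\sum_{m<T}\sum_k\mathbb E_m(w_{m,k}-p_k)^2=O(v_T)$.

### 2.4 Examples

**Example 1 (Arbitrary schedules under a budget).** Let $a(1+\lambda)>1$. Allow the server any predictable rule with $\sum_{m<T}\min_kE_{m,k}=O(T^{1+b})$. Cauchy–Schwarz gives $v_T\gtrsim T^{1-b}$, so (C1)–(C3) hold whenever $b<\min\{2a-1,1-a\}$. By Theorem 2(b) and (c), this exponent cannot be raised. For $\lambda>1/2$ the best choice is $a=2/3$, which permits every $b<1/3$.

**Example 2 (Adaptive client sampling).** Select clients independently with predictable probabilities $q_{m,k}\ge q_0>0$, and give a selected client weight $p_k/q_{m,k}$. Then

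$$
G\Gamma_mG=\sum_kp_k^2\Big\{\frac{S_k}{q_{m,k}E_{m,k}}+\Big(\frac1{q_{m,k}}-1\Big)g_kg_k^\top\Big\}.
$$

Anonymous (2027, Appendix A.6) computes this covariance for constant probabilities, without an approximation theorem. Suppose some client with $g_k\ne0$ has $q_{m,k}$ bounded away from one. Then $v_T\asymp T$, and (C1)–(C3) hold for every schedule when $a(1+\lambda)>1$.

## 3 Conclusion

Averaged Local SGD has an almost-sure Gaussian approximation under adaptive communication and participation, with little more than finite variance. The tail conditions and the polynomial schedule range are exact. Three limits remain. The aggregation weights must be bounded and conditionally unbiased. We give no error rate under higher moments. The error is measured on the scalar clock, so (5) does not resolve directions in which $V_T$ is much smaller than $v_T$.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

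Anonymous. Asymptotic anytime-valid inference for federated learning. Submitted to *ICLR*, 2027.

S. Bonnerjee, S. Karmakar, and W. B. Wu. Sharp Gaussian approximations for decentralized federated learning. *NeurIPS*, 2025.

D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1, 1973.

M. D. Cattaneo, R. P. Masini, and W. G. Underwood. Yurinskii's coupling for martingales. arXiv:2210.00362, 2022.

G. Dierickx and U. Einmahl. A general Darling–Erdős theorem in Euclidean space. arXiv:1608.04549, 2016.

U. Einmahl. The Darling–Erdős theorem for sums of i.i.d. random variables. *Probability Theory and Related Fields*, 82, 1989.

I. Levin, M. Shuklin, E. Moulines, P. Mangold, and S. Samsonov. Gaussian approximation and multiplier bootstrap for federated linear stochastic approximation. arXiv:2605.19629, 2026.

X. Li, J. Liang, X. Chang, and Z. Zhang. Statistical estimation and online inference via local SGD. *COLT*, 2022.

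Y. P. Liu, A. Sah, and M. Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.

P. Major. An improvement of Strassen's invariance principle. *Annals of Probability*, 7, 1979.

H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

D. Monrad and W. Philipp. Nearby variables with nearby conditional laws and a strong approximation theorem for Hilbert space valued martingales. *Probability Theory and Related Fields*, 88, 1991.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 1992.

H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 41, 1970.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

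J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*, 2020.

I. Waudby-Smith, D. Arbour, R. Sinha, E. H. Kennedy, and A. Ramdas. Time-uniform central limit theory and asymptotic confidence sequences. *Annals of Statistics*, 52, 2024.

C. Xie, K. Jin, J. Liang, and Z. Zhang. Asymptotic time-uniform inference for parameters in averaged stochastic approximation. arXiv:2410.15057, 2024.

L.-X. Zhang. Strong approximations of martingale vectors and their applications in Markov-chain adaptive designs. *Acta Mathematicae Applicatae Sinica, English Series*, 20, 2004.

## A Theoretical details

The constants $c,C>0$ are deterministic and may change from line to line.

### A.1 Standard inequalities and consequences of the tail conditions

For martingale differences $D_m\in\mathbb R^d$ and $q\ge2$, Rosenthal's inequality (Burkholder, 1973) states

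$$
\mathbb E\sup_n\Big\|\sum_{m\le n}D_m\Big\|^q\le C_{q,d}\Big\{\mathbb E\Big(\sum_m\mathbb E_m\|D_m\|^2\Big)^{q/2}+\sum_m\mathbb E\|D_m\|^q\Big\}.\tag{9}
$$

Let $(\mathcal G_m,Z_m)$ be as in Theorem 1, and let $A_m$ be $\mathcal G_m$-measurable matrices. The exponential martingale, applied to each coordinate, gives

$$
\mathbb P\Big(\exists n:\ \Big\|\sum_{m\le n}A_mZ_m\Big\|\ge y,\ \sum_{m\le n}\|A_m\|^2\le q\Big)\le2d\,e^{-y^2/(2dq)}.\tag{10}
$$

Write $M_T=\sum_{m<T}\Gamma_m^{1/2}Z_m$. Take a union bound in (10) over starting points $l<T$ and integers $q\le CT$. Borel–Cantelli shows that, almost surely, for all large $T$,

$$
\|M_T-M_l\|^2\le C(1+v_T-v_l)\log T\qquad(0\le l\le T).\tag{11}
$$

Group the rounds into *levels* by setting $j_m=\min\{j\ge3:v_{m+1}\le4^j\}$ and $I_j=\{m:j_m=j\}$. The index $j_m$ is $\mathcal F_m$-measurable, and $\sum_{m\in I_j}h_m\le4^j$. On $\{v_T\to\infty\}$, if the partial sums of a sequence within $I_j$ are uniformly $o(2^j)$, then its overall partial sums are $o(\sqrt{v_T})$.

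Define

$$
\phi(u)=\mathbb E\big[Y^2\min(Y/u,u/Y)^{1/2}\big],\qquad u_{m,k}=2^{j_m}E_{m,k},\qquad
\psi_m=4^{-j_m}\sum_k\frac{\phi(u_{m,k})}{E_{m,k}},
$$

and let $\Psi_j=\sum_{m\in I_j}\psi_m$. The integrand of $\phi$ increases with $Y$. Hence, for $\ell\ge1$ and $q\ge3$,

$$
\begin{aligned}
\mathbb E[\|\epsilon_k\|;\ \|\epsilon_k\|>u]&\le\phi(u)/u,\\
\mathbb E[\|\epsilon_k\|^2;\ u/\ell<\|\epsilon_k\|\le u]&\le\ell^{1/2}\phi(u),\\
\mathbb E[\|\epsilon_k\|^q;\ \|\epsilon_k\|\le u/\ell]&\le\ell^{-1/2}u^{q-2}\phi(u).
\end{aligned}\tag{12}
$$

**Lemma 1 (Summable tails).** *Let $\mathbb EY^2<\infty$. Then $\sum_m\psi_m<\infty$ on $\{v_T\to\infty\}\cap\Omega_{\rm mon}$. Under (J), the same holds on $\{v_T\to\infty\}$.*

*Proof.* We have $\Psi_j\le C\sum_k\max_{m\in I_j}\phi(u_{m,k})$. Fix $k$, and let $u^{(j)}\ge2^j$ attain the maximum for each nonempty level.

On $\Omega_{\rm mon}$ there is a random $\vartheta>0$ with $u^{(j')}\ge\vartheta2^{j'-j}u^{(j)}$ for $j'>j$. Each dyadic interval therefore contains boundedly many $u^{(j)}$. It follows that $\sum_j\min(y/u^{(j)},u^{(j)}/y)^{1/2}$ is bounded in $y$, and so $\sum_j\phi(u^{(j)})<\infty$.

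For the second claim, splitting the range of $Y$ dyadically gives

$$
\sup_{u\ge2^j}\phi(u)\le C\sum_{n\in\mathbb Z}2^{-|n|/2}\sup_{i\ge j+n}\pi_i.
$$

Since $\pi_i\le\mathbb EY^2$, condition (J) bounds the sum over $j\ge3$ by $C\sum_n2^{-|n|/2}(1+|n|)<\infty$. ∎

### A.2 Decompositions

For an array $z_{k,i}$, write $\operatorname{Av}_m z=\sum_kw_{m,k}E_{m,k}^{-1}\sum_{0\le i<E_{m,k}}z_{k,i}$. As in Li et al. (2022) and Anonymous (2027), we separate the frozen noise, the freezing error, the drift and the nonlinear remainder:

$$
\begin{aligned}
X_m&=-G^{-1}\operatorname{Av}_m\nabla f_k(x^\star;\xi_{m,k,i}),\\
\zeta_m&=\operatorname{Av}_m\{\nabla f_k(x_m;\xi_{m,k,i})-\nabla f_k(x^\star;\xi_{m,k,i})\}-\nabla f(x_m),\\
\delta_m&=\operatorname{Av}_m\{\nabla f_k(x^k_{m,i};\xi_{m,k,i})-\nabla f_k(x_m;\xi_{m,k,i})\},\\
r_m&=\nabla f(x_m)-Gs_m.
\end{aligned}
$$

Then $\mathbb E_mX_m=\mathbb E_m\zeta_m=0$ and $\mathbb E_mX_mX_m^\top=\Gamma_m$. The update (1) becomes

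$$
s_{m+1}=(I-\gamma_mG)s_m-\gamma_me_m,\qquad e_m=-GX_m+\zeta_m+\delta_m+r_m.\tag{13}
$$

Dividing by $\gamma_m$ and summing by parts gives

$$
G\sum_{m<T}s_m=-\sum_{m<T}e_m+\frac{s_0}{\gamma_0}-\frac{s_T}{\gamma_{T-1}}+\sum_{m=1}^{T-1}(\gamma_m^{-1}-\gamma_{m-1}^{-1})s_m.\tag{14}
$$

### A.3 Technical lemmas

Let $\mu=\lambda_{\min}(G)$, and fix $r\in(0,B/2]$ with $L_Rr^\lambda\le\mu/2$.

**Lemma 2 (One round).** *Under Assumptions 1–3 there are $\mathcal F_{m+1}$-measurable $\delta_m'$ such that, on $\{\|s_m\|\le r\}$,*

$$
\mathbb E_m\|\zeta_m\|^2\le C\|s_m\|^2,\qquad
\mathbb E_m\|\delta_m'\|^2\le C\gamma_m^2,\qquad
\mathbb P(\delta_m\ne\delta_m'\mid\mathcal F_m)\le C\gamma_m^2.
$$

*Define $s'_{m+1}$ by (13) with $\delta_m'$ in place of $\delta_m$. On the same event, for all large $m$,*

$$
\mathbb E_m\|s'_{m+1}\|^2\le(1-c\gamma_m)\|s_m\|^2+C\gamma_m^2(h_m+\gamma_m).\tag{15}
$$

*Proof.* The bound on $\zeta_m$ follows from (3) and Minkowski's inequality.

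Rerun the round with the same samples, projecting the argument of every gradient onto $\mathcal B$. Let $\delta_m'$ be the resulting drift. Each gradient now has conditional $L^2$ norm at most $C$, so the length of each client path has conditional $L^2$ norm at most $C\gamma_m$. The projection is a contraction fixing $x_m$, so (3) gives the bound on $\delta_m'$. The two rounds agree unless some path is longer than $B/2$. Chebyshev's inequality gives the probability bound.

On the stated event, $\langle s_m,\nabla f(x_m)\rangle\ge\mu\|s_m\|^2/2$ and $\|\nabla f(x_m)\|\le C\|s_m\|$. Expanding the square yields

$$
\mathbb E_m\|s'_{m+1}\|^2\le(1-\mu\gamma_m)\|s_m\|^2+C\gamma_m^2\big(\|s_m\|+\|s_m\|^2+h_m+\gamma_m^2\big).
$$

Now use $C\gamma_m^2\|s_m\|\le\mu\gamma_m\|s_m\|^2/4+C'\gamma_m^3$. ∎

**Proposition 1 (Global convergence).** *Suppose in addition that $f$ is strongly convex and (3) holds on $\mathbb R^d$. Then, for large $m$, (15) holds everywhere with $s_{m+1}$ in place of $s'_{m+1}$. Moreover, $s_m\to0$ almost surely under every schedule and participation rule.*

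*Proof.* Let $D$ be the largest conditional $L^2$ norm of $x^k_{m,i}-x_m$ over $k$ and $i$. It is finite and satisfies $D\le C\gamma_m(1+\|s_m\|+D)$. Thus $\mathbb E_m\|\delta_m\|^2\le C\gamma_m^2(1+\|s_m\|^2)$ for large $m$, and the preceding expansion applies everywhere. Since $\sum\gamma_m^2<\infty$, almost-supermartingale convergence (Robbins & Siegmund, 1971) shows that $\|s_m\|^2$ converges and $\sum\gamma_m\|s_m\|^2<\infty$. The limit is zero because $\sum\gamma_m=\infty$. ∎

**Lemma 3 (Linearization on a random clock).** *Under Assumptions 1–3, the following hold almost surely on the event where $s_m\to0$, (C1) and (C3) hold.*

*(i) We have $\sum_{m<T}(\zeta_m+\delta_m)=o(\sqrt{v_T})$, and*

$$
T(\bar y_T-x^\star)=\sum_{m<T}X_m-G^{-1}\sum_{m<T}r_m-G^{-1}\frac{s_T}{\gamma_{T-1}}+o(\sqrt{v_T}).\tag{16}
$$

*(ii) Along any fixed deterministic sequence $T_j\ge2^j$, we have $s_T/\gamma_T=o(\sqrt{v_T})$.*

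*(iii) Where (C2) also holds, $\sum_{m<T}\|r_m\|=o(\sqrt{v_T})$.*

*Proof.* Fix a rational $\kappa\in(0,1-a)$ and a large integer $n$. For $m\ge n$, let $J_m$ be the indicator that:

- $\|s_l\|\le r$ for $n\le l\le m$;
- $\delta_l=\delta_l'$ for $n\le l<m$;
- (C1) and (C3), and also (C2) when proving (iii), hold with this $\kappa$ for $n\le T\le m+1$.

The $J_m$ are nonincreasing and $\mathcal F_m$-measurable. By Lemma 2 and Borel–Cantelli, almost every path in the stated event has $J_m\equiv1$ for some pair $(\kappa,n)$. It suffices to argue for one pair.

Set

$$
y_m=\mathbb E\frac{J_m\|s_m\|^2}{v_m},\qquad \omega_m=\mathbb E\frac{J_m(h_m+\gamma_m)}{v_{m+1}}.
$$

Because $v_{m+1}\ge v_m$ is $\mathcal F_m$-measurable, (15) gives $y_{m+1}\le(1-c\gamma_m)y_m+C\gamma_m^2\omega_m$. We claim that, for large $T$,

$$
\sum_{n\le m<T}\omega_m\le C\log T,\qquad\sum_{T-\lceil T^a\rceil\le m<T}\omega_m\le CT^{-\kappa}.\tag{17}
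$$

By (C1), $J_m\gamma_m/v_{m+1}\le Cm^{a-2}$, which is small enough for both bounds. For the terms with $h_m$, the first bound follows from $h_m/v_{m+1}\le\log(v_{m+1}/v_m)$, since $v_n\ge1$ when $J_n=1$. For the second, let $T'-1$ be the last index in the window with $J_m=1$, if there is one. The map $T\mapsto T-\lceil T^a\rceil$ is nondecreasing. Hence (C3) at $T'$ bounds the pathwise sum by $T'^{-\kappa}/(1-T'^{-\kappa})$. This proves (17).

The sequence $y_m$ is bounded. Iterating its recursion from $\lceil T/2\rceil$ gives

$$
y_T\le Ce^{-cT^{1-a}}+CT^{-2a}\sum_{T/2\le m<T}e^{-c(T-m)/T^a}\omega_m.
$$

Splitting this sum into the windows of (17) gives the first bound below. Summing over $T$ and exchanging the order of summation gives the second:

$$
y_T\le CT^{-2a-\kappa},\qquad\sum_{N\le T<2N}y_T\le CN^{-a}\log N.\tag{18}
$$

Each of the following series now has finite expectation:

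$$
\sum_m\frac{J_m\|\delta_m'\|}{\sqrt{v_m}},\qquad
\sum_m\frac{J_m\|\zeta_m\|^2}{v_m},\qquad
\sum_m(\gamma_m^{-1}-\gamma_{m-1}^{-1})\frac{J_m\|s_m\|}{\sqrt{v_m}},\qquad
\sum_j\frac{J_{T_j}\|s_{T_j}\|^2}{\gamma_{T_j}^2v_{T_j}}.
$$

The terms of the first have means $O(m^{-1-\kappa/2})$, by (C1). Those of the second have means $O(y_m)$. In the third, the block $[N,2N)$ contributes at most $C\gamma_{2N}^{-1}N^{-a-\kappa/2}\le CN^{-\kappa/2}$. The terms of the fourth have means $O(T_j^{-\kappa})$.

The second bound makes the martingale $\sum J_m\zeta_m/\sqrt{v_m}$ converge. Kronecker's lemma and (14) give (i), since $T(\bar y_T-x^\star)=\sum_{m<T}s_m+O(1)$. The fourth series gives (ii).

For (iii), condition (C2), inequality (2) and Jensen's inequality give

$$
\mathbb E\frac{J_m\|r_m\|}{\sqrt{v_m}}\le Cy_m^{(1+\lambda)/2}\,m^{\{\lambda+a(1+\lambda)-1-\kappa\}/2}.
$$

By Hölder's inequality and (18),

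$$
\sum_{N\le m<2N}y_m^{(1+\lambda)/2}\le CN^{\{1-\lambda-a(1+\lambda)\}/2}\log N.
$$

A dyadic block therefore contributes $O(N^{-\kappa/2}\log N)$. This is summable, and Kronecker's lemma gives (iii). ∎

The next two results hold for any standard Borel process $(U_m)$ with its natural filtration. Let $D_m\in\mathbb R^d$ be $\mathcal F_{m+1}$-measurable, with $\mathbb E_mD_m=0$ and finite $\Lambda_m=\mathbb E_mD_mD_m^\top$.

**Lemma 4 (Sequential coupling).** *Let $\sigma_m>0$ be $\mathcal F_m$-measurable. There are a copy of $(U_m)$, a sequence $(\mathcal G_m,Z_m)$ as in Theorem 1, and vectors $N_m\sim N(0,I_d)$ with $N_m$ independent of $\mathcal F_m$, such that*

$$
\mathbb P\Big(D_m-\Lambda_m^{1/2}Z_m\ne\sigma_m(N_m-N_{m+1})\ \Big|\ \mathcal F_m\Big)\le2\sigma_m^{-3}\,\mathbb E_m\|D_m\|^3.\tag{19}
$$

*Proof.* Draw $U_0$ and an independent $N_0\sim N(0,I_d)$. Suppose that $U_0,\dots,U_m$ have the correct joint law and that $N_m$ is standard normal and independent of them. Let $\mathcal G_m$ be generated by everything drawn so far.

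Condition on $\mathcal F_m$. Let $P(du)$ be the prescribed conditional law of $U_{m+1}$, and regard $D_m$ as a function $D(u)$. Write $\sigma=\sigma_m$, and let $\varphi_\sigma$ be the $N(0,\sigma^2I)$ density. Draw a fresh $Z_m$ and set

$$
Q=\sigma N_m+\Lambda_m^{1/2}Z_m.
$$

Given $\mathcal F_m$, the vector $Q$ has the $N(0,\sigma^2I+\Lambda_m)$ density, which we call $q$. Define also $q'(y)=\int\varphi_\sigma(y-D(u))P(du)$.

For a Borel set $A$, put $F(x)=\int_A\varphi_\sigma(y-x)\,dy$. Its third derivative in any unit direction is bounded by $\sigma^{-3}\mathbb E|Z^3-3Z|\le\sqrt6\,\sigma^{-3}$, where $Z$ is a scalar standard normal. The vectors $D$ and $\Lambda_m^{1/2}Z_m$ have the same first two moments, and

$$
\mathbb E_m\|\Lambda_m^{1/2}Z_m\|^3\le3^{3/4}(\operatorname{tr}\Lambda_m)^{3/2}\le3^{3/4}\int\|D\|^3dP.
$$

Taylor's formula for $F$ gives

$$
\sup_A\Big|\int_A(q-q')\Big|\le\frac{\sqrt6}{6}(1+3^{3/4})\sigma^{-3}\int\|D\|^3dP\le2\sigma^{-3}\int\|D\|^3dP.
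$$

Set $Q'=Q$ with probability $\min\{1,q'(Q)/q(Q)\}$. Otherwise draw $Q'$ from the density proportional to $(q'-q)_+$. Given $\mathcal F_m$, the vector $Q'$ has density $q'$, and the last display bounds the probability that $Q'\ne Q$.

Finally, draw $U_{m+1}$ from the probability measure

$$
\frac{\varphi_\sigma(Q'-D(u))}{q'(Q')}\,P(du),
$$

and put $N_{m+1}=(Q'-D(U_{m+1}))/\sigma$. Given $\mathcal F_m$, the pair $(U_{m+1},Q')$ has law $P(du)\varphi_\sigma(y-D(u))\,dy$. Hence $(U_{m+1},N_{m+1})$ has conditional law $P\otimes N(0,I_d)$, which continues the induction. The event in (19) is $\{Q\ne Q'\}$. All kernels used are measurable in the history, so the Ionescu–Tulcea theorem constructs the infinite sequence. ∎

The $D_m$ need not be martingale differences for $(\mathcal G_m)$. Below, estimates on the run use $(\mathcal F_m)$, and estimates on Gaussian sums use $(\mathcal G_m)$.

**Proposition 2 (Martingale approximation without covariance stabilization).** *Let $h_m\in(0,C]$ be $\mathcal F_m$-measurable, with $\operatorname{tr}\Lambda_m\le Ch_m$. Define $v_T$ and $j_m$ from $h_m$ as before. Set $\sigma_m=2^{j_m}/\log j_m$ and $\beta_m=\sigma_m^{-3}\mathbb E_m\|D_m\|^3$. Under the coupling of Lemma 4,*

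$$
\sum_{m<T}\big(D_m-\Lambda_m^{1/2}Z_m\big)=o(\sqrt{v_T})
$$

*almost surely on $\{v_T\to\infty,\ \sum_m\beta_m<\infty\}$.*

*Proof.* Fix an integer $R$, and let $H_m$ be the $\mathcal F_m$-measurable indicator of $\sum_{l\le m}\beta_l\le R$. It suffices to argue on $\{H_m\equiv1\}$. The expected number of rounds with $H_m=1$ in which the event in (19) occurs is at most $2R$. So that event occurs only finitely often.

Cut $(0,4^j]$ into $j^4$ equal intervals. Divide $I_j$ into *cells* according to the interval that contains $v_{m+1}$. Whether round $m$ belongs to a given cell is $\mathcal F_m$-measurable. The sum of $h_m$ over a cell is at most $C4^jj^{-4}$.

The first round $\nu$ of a cell is an $(\mathcal F_m)$-stopping time, infinite if the cell is empty. Since $N_m$ is independent of $\mathcal F_m$,

$$
\mathbb P(\nu<\infty,\ \|N_\nu\|>y)\le\mathbb P(\|N_0\|>y).
$$

A union bound and Borel–Cantelli give $\|N_\nu\|=O(\sqrt{\log j})$ uniformly over the cells of $I_j$. The value $\sigma_m$ is constant on $I_j$, so for large $j$ the differences $D_m-\Lambda_m^{1/2}Z_m$ telescope there. Their sum from the start of $I_j$ to the start of any cell is $O(2^j/\sqrt{\log j})$.

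Within each cell, apply (9) with $q=3$ to $H_mD_m$ and to $H_m\Lambda_m^{1/2}Z_m$, each in its own filtration. For either sequence, sum the expected cubed maximal partial sums over the cells of $I_j$ and divide by $8^j$. The result is at most

$$
Cj^4j^{-6}+C\,\mathbb E\sum_{m\in I_j}H_m\beta_m.
$$

This is summable in $j$. The partial sums within cells are therefore uniformly $o(2^j)$ almost surely. ∎

**Lemma 5 (Frozen noise).** *Under Assumptions 1–3 and (T), there is a coupling as in Theorem 1 such that $\sum_{m<T}X_m=M_T+o(\sqrt{v_T})$ almost surely on $\{v_T\to\infty,\ \sum_m\psi_m<\infty\}$.*

*Proof.* Write $j=j_m$ and $\ell_j=(\log j)^6$. Split each sample noise of client $k$ according to whether its norm lies in $[0,u_{m,k}/\ell_j]$, in $(u_{m,k}/\ell_j,u_{m,k}]$, or above $u_{m,k}$. Center each piece given $\mathcal F_m$, and assign the selection term $-G^{-1}\chi_m$ to the lowest part. This gives martingale differences with

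$$
X_m=X_m^{\rm lo}+X_m^{\rm mid}+X_m^{\rm hi}.
$$

For the high and middle parts, multiply round $m$ by the indicator of $\sum_{l\le m}\psi_l\le R$, as in the preceding proof. In those two steps we may thus assume $\sum_m\psi_m\le R$.

*High part.* By (12), $2^{-j_m}\mathbb E_m\|X_m^{\rm hi}\|\le C\psi_m$. Kronecker's lemma gives

$$
\sum_{m<T}\|X_m^{\rm hi}\|=o(\sqrt{v_T}).\tag{20}
$$

This step does not use (T).

*Middle part.* Put

$$
\varrho_j=4^{-j}\sum_{m\in I_j}\sum_kE_{m,k}^{-1}\,\mathbb E\big[\|\epsilon_k\|^2;\ u/\ell_j<\|\epsilon_k\|\le u\big]_{u=u_{m,k}}.
$$

By (12), $\varrho_j\le(\log j)^3\Psi_j$. By (T), $\varrho_j\le C\tau(2^j/\ell_j)\le C(\log j)^{-1/2}$. Together these give $\varrho_j^7\le C\Psi_j$.

Apply (9) with $q=14$, first to the samples of one round given $(\mathcal F_m,w_m)$, and then to the rounds of $I_j$. The last line of (12), with $\ell=1$, yields

$$
2^{-14j}\,\mathbb E\sup_n\Big\|\sum_{m\in I_j,\ m\le n}X_m^{\rm mid}\Big\|^{14}\le C\,\mathbb E(\varrho_j^7+\Psi_j)\le C\,\mathbb E\Psi_j.
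$$

The right side is summable, so the middle part contributes $o(\sqrt{v_T})$.

*Low part.* The vector $\chi_m$ is bounded. Hence (9), applied within a round, and (12) give

$$
\mathbb E_m\|X_m^{\rm lo}\|^3\le Ch_m+C8^j(\log j)^{-3}\psi_m.
$$

For $D_m=X_m^{\rm lo}$ it follows that $\sum_{m\in I_j}\beta_m\le C2^{-j}(\log j)^3+C\Psi_j$. Proposition 2 now gives

$$
\sum_{m<T}X_m^{\rm lo}=\sum_{m<T}\Lambda_m^{1/2}Z_m+o(\sqrt{v_T}),
$$

where $\Lambda_m$ is the conditional covariance of $X_m^{\rm lo}$.

*Restoring the covariance.* Let $\bar\epsilon=\mathbb E[\epsilon_k;\|\epsilon_k\|>u]$. Then

$$
S_k-\operatorname{Cov}(\epsilon_k\mathbf 1\{\|\epsilon_k\|\le u\})=\mathbb E[\epsilon_k\epsilon_k^\top;\|\epsilon_k\|>u]+\bar\epsilon\bar\epsilon^\top.
$$

This matrix is positive semidefinite, has norm at most $2\tau(u)$, and has range inside that of $S_k$. It is therefore at most $C\tau(u)S_k$. The selection noise is conditionally uncorrelated with the centered sample noise. Consequently,

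$$
(1-\tau_j)\Gamma_m\preceq\Lambda_m\preceq\Gamma_m,\qquad\tau_j=C\tau(2^j/\ell_j)=o\big((\log j)^{-1/2}\big).
$$

For large $j$, operator monotonicity of the square root gives $0\preceq\Gamma_m^{1/2}-\Lambda_m^{1/2}\preceq\tau_j\Gamma_m^{1/2}$. By (10), the partial sums of $(\Gamma_m^{1/2}-\Lambda_m^{1/2})Z_m$ within $I_j$ exceed $\varepsilon2^j$ in norm with probability at most $2d\exp(-c\varepsilon^2/\tau_j^2)$. This is summable for every $\varepsilon>0$. ∎

### A.4 Proofs of main theorems

**Proof of Theorem 1.** Use the coupling of Lemma 5. By Lemmas 1, 3 and 5, almost surely on the asserted event,

$$
\sum_{m<T}e_m=-GM_T+o(\sqrt{v_T}),\qquad
T(\bar y_T-x^\star)=M_T-G^{-1}\frac{s_T}{\gamma_{T-1}}+o(\sqrt{v_T}).
$$

It remains to show that $s_T/\gamma_T=o(\sqrt{v_T})$ along all integers.

Let $n=T-\lceil T^a\log^2T\rceil$. Repeated use of (C3) gives $v_T-v_n\le CT^{-\kappa}v_T\log^2T$. By (11) and (C1),

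$$
\Delta_T:=\max_{n\le l<T}\Big\|\sum_{m=l}^{T-1}e_m\Big\|=o(\sqrt{v_T}).
$$

Project (13) onto an eigenvector of $G$ with eigenvalue $\mu'$, and put $P_m=\prod_{l=m}^{T-1}(1-\mu'\gamma_l)$. In this coordinate,

$$
s_T=P_ns_n-\sum_{m=n}^{T-1}\gamma_mP_{m+1}e_m.
$$

For large $T$, the $P_m$ increase with $m$, lie in $(0,1]$, and satisfy $P_n\le e^{-c\log^2T}$. Since $\gamma_m$ is nonincreasing, the weights $\gamma_mP_{m+1}$ have total variation at most $2\gamma_n$. Summation by parts bounds the sum by $3\gamma_n\Delta_T\le C\gamma_T\Delta_T$. This proves (5).

Insert independent Brownian bridges to obtain a Brownian motion $\mathsf B$ with $\mathsf B(m+1)-\mathsf B(m)=Z_m$. It is a Brownian motion for the filtration $\mathcal G_{\lfloor t\rfloor}\vee\sigma(\mathsf B(s):s\le t)$. Thus

$$
M(t)=\int_0^t\Gamma_{\lfloor s\rfloor}^{1/2}\,d\mathsf B(s)\tag{21}
$$

is a continuous martingale that interpolates $M_T$.

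Now suppose $\Gamma_m=h_m\Sigma$. The quadratic covariation of $\int_0^t h_{\lfloor s\rfloor}^{1/2}d\mathsf B(s)$ is a scalar multiple of $I_d$. By the Dambis–Dubins–Schwarz time change and Lévy's characterization, this integral equals $W(v_T)$ at time $T$, for a standard Brownian motion $W$ on an extension. This gives (6). ∎

**Proof of Theorem 2(a).** Theorem 1 gives sufficiency. Suppose (T) fails. There are then a client $k$, a coordinate vector $e$ and numbers $u_n\to\infty$ with

$$
\mathbb E[(e^\top\epsilon_k)^2;\ \|\epsilon_k\|>u_n]\ge c/\sqrt{\log\log u_n}.\tag{22}
$$

Let $\theta$ be the positive multiple of $Ge$ with $\theta^\top\Sigma\theta=1$. Put $T_j=1+\max I_j$, so that $4^j-1<v_{T_j}\le4^j$. Define

$$
R_j=v_{T_j}^{-1/2}\,\theta^\top\sum_{m<T_j}(X_m-X_m^{\rm hi}),\qquad
R_j'=v_{T_j}^{-1/2}\,\theta^\top\Sigma^{1/2}W(v_{T_j}).
$$

Lemma 1, Lemma 3 and (20) do not use (T). If (6) held, they would give $R_j-R_j'\to0$ almost surely. We show that the maxima of these two sequences are incompatible.

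Each $R_j$ is a sum of independent centered variables, one per sample, and $\operatorname{Var}R_j\to1$. By (12), the third absolute moments of these variables sum to at most $L_j=C\sum_{i\le j}8^{i-j}\Psi_i$. Lemma 1 gives $\sum_jL_j<\infty$.

Since $T_j\asymp4^{j/(1-b)}$, all thresholds used before round $T_j$ are at most $2^{C_0j}$ for some constant $C_0$. Take $J=\lfloor C_0^{-1}\log_2u_n\rfloor$. By (22), there is $c_1>0$ such that $\operatorname{Var}R_j\le1-c_1/\sqrt{\log J}$ for all $j\le J$. Therefore

$$
\sqrt{2\log J\cdot\operatorname{Var}R_j}\le\sqrt{2\log J}-c_1/2.
$$

By the Berry–Esseen theorem, for large $j$ the law of $R_j$ is within $CL_j$ of $N(0,\operatorname{Var}R_j)$ in Kolmogorov distance. As $n\to\infty$,

$$
\mathbb P\Big(\max_{J/2\le j\le J}R_j>\sqrt{2\log J}-\frac{c_1}2\Big)\le J\,\mathbb P\big(N(0,1)>\sqrt{2\log J}\big)+C\sum_{j\ge J/2}L_j\to0.\tag{23}
$$

Next let $l=\lceil\log J\rceil$, and restrict $j$ to the multiples of $l$ in $[J/2,J]$. The standardized increments of $\theta^\top\Sigma^{1/2}W$ over $[v_{T_{j-l}},v_{T_j}]$ are independent standard normals. Their number is asymptotic to $J/(2l)$, so their maximum is $\sqrt{2\log J}+o_{\mathbb P}(1)$. Each differs from $R_j'$ by a centered Gaussian of variance $O(4^{-l})$. Since $J4^{-l}\to0$, these differences are uniformly $o_{\mathbb P}(1)$. Hence

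$$
\max_{J/2\le j\le J}R_j'\ge\sqrt{2\log J}-o_{\mathbb P}(1).
$$

Together with (23), this contradicts $R_j-R_j'\to0$. ∎

**Proof of Theorem 2(b).** Both constructions have $d=1$, $x^\star=0$, $G=1$ and standard normal $\xi$. Both satisfy the hypotheses of Proposition 1. If (6) is attainable, then $T\bar y_T/\sqrt{v_T}\Rightarrow N(0,\Sigma)$, so it suffices to rule out this limit.

*Case $b\ge2a-1$.* Take two clients of equal weight, with gradients $2x-1$ and $1+\xi$. Solving the local recursions gives

$$
x_{m+1}=(1-\gamma_mq_m)x_m-\tfrac12\gamma_m(1-q_m)-\tfrac12\gamma_m\bar\xi_m,\qquad
q_m=\frac{1-(1-2\gamma_m/E_m)^{E_m}}{2\gamma_m},
$$

where $\bar\xi_m$ is the sample mean of the round. We have $1-q_m=\gamma_m(1-E_m^{-1})+O(\gamma_m^2)\sim\gamma_m$, because $b>0$.

Fix a large $n$, and put $\Pi_T=\prod_{m=n}^{T-1}(1-\gamma_mq_m)\le Ce^{-cT^{1-a}}$. Iterating the mean and using monotonicity of $\gamma_m$ gives

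$$
\mathbb Ex_T\le|\mathbb Ex_n|\,\Pi_T-c\gamma_T(1-\Pi_T).
$$

Thus $\mathbb E[T\bar y_T]\le-cT^{1-a}\le-c\sqrt{v_T}$ for large $T$. The variable $T\bar y_T/\sqrt{v_T}$ is Gaussian with mean bounded away from zero, so it has no centered normal limit.

*Case $b<2a-1$ and $a(1+\lambda)+\lambda b\le1$.* Take one client, with

$$
\nabla f(x;\xi)=x+\tfrac14\min(|x|,1)^{1+\lambda}+\xi.
$$

The middle term is $1/2$-Lipschitz, so $f$ is strongly convex. Here $\zeta_m=0$ and $r_m\ge0$. Conditions (C1) and (C3) hold. Along $T=2^j$, Lemma 3 gives

$$
T\bar y_T/\sqrt{v_T}=A_T-D_T+o(1),\qquad A_T\sim N(0,1),\qquad D_T=v_T^{-1/2}\sum_{m<T}r_m\ge0.
$$

If the left side converged in law to $N(0,1)$, then $\mathbb E[\arctan A_T-\arctan(A_T-D_T)]\to0$. This would force $D_T\to0$ in probability. We show that it does not.

We use an elementary comparison, proved by iteration. A nonnegative sequence with $y_{m+1}\le(1-c\gamma_m)y_m+C\gamma_mm^{-q}$ is $O(m^{-q})$. The reverse inequality gives $y_m\gtrsim m^{-q}$.

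Put $\varsigma_m=m^{-(a+b)/2}$. Since $b<a$, Proposition 1 gives $\mathbb Es_m^2=O(\varsigma_m^2)$. Define the Gaussian sequence $z_{m+1}=(1-\gamma_m)z_m+\gamma_mX_m$, with $z_0=0$. Then $\operatorname{Var}z_m\asymp\varsigma_m^2$. Subtracting this recursion from (13) gives

$$
\mathbb E|s_m-z_m|=O(\varsigma_m^{1+\lambda}+\gamma_m)=o(\varsigma_m).
$$

For a small $c>0$ and all large $m$, therefore, $\mathbb P(|s_m|\ge c\varsigma_m)\ge1/2$. With probability at least $1/3$, this event occurs for at least a quarter of the indices in $[T/2,T)$. In that case

$$
D_T\ge cT^{\{1-a(1+\lambda)-\lambda b\}/2}\ge c.\qquad∎
$$

**Proof of Theorem 2(c).** Start from $E_m=\lceil(m+1)^b\rceil$. For each large power of two $n$, reset $E_m=1$ on the burst $n-\lceil n^{1-b}\rceil\le m<n$. Then $v_T\asymp T^{1-b}$.

Iterating the inequality of Proposition 1 from $\lceil T/2\rceil$ gives $\mathbb Es_T^2\le C\gamma_T^2v_T$. The change in $T\bar y_T$ across the burst thus has $L^2$ norm at most $Cn^{1-b-a}\sqrt{v_n}=o(\sqrt{v_n})$. The corresponding increment of $W$ has variance $\lceil n^{1-b}\rceil\asymp v_n$. These two facts contradict (6). ∎

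**Proof of Theorem 2(d).** We may assume $b<1-a$. For $j\ge1$, let $i(j)$ maximize $\pi_i$ over $j\le i\le(1+b)j$. For each $i\ge1$ there are at least $ci$ integers $l\in[i/(1+b),i]$, and each has $\pi_{i(l)}\ge\pi_i$. Hence

$$
\sup_{i\ge j}\pi_i\le C\sum_{l\ge j/(1+b)}\frac{\pi_{i(l)}}{l}.
$$

Summing over $j$ shows that the failure of (J) implies $\sum_l\pi_{i(l)}=\infty$.

Set $E_m=1$ while $v_m<4$, and $E_m=2^{i(j)-j}$ while $4^j\le v_m<4^{j+1}$. Then $E_m\le(m+1)^b$, and stage $j$ uses on the order of $4^{i(j)}$ samples. For a sample $\xi_\iota$ of stage $j$, let $A_\iota=\{|\xi_\iota|>2^{i(j)}\}$. These events are independent. Their probabilities tend to zero and have infinite sum.

Put $F_m=\sum_{l=m+1}^{m+\lceil m^a\rceil}x_l$, and suppose (6) holds. The matching Brownian increment is $O(\sqrt{m^a\log m})$ almost surely, while $v_m\gtrsim m^{1-b}$. Therefore

$$
F_m/\sqrt{v_m}\to0\quad\text{almost surely}.\tag{24}
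$$

The variable $F_m$ is affine in the samples. Over $O(m^a)$ rounds, the product of the contraction factors is bounded below. So for large $m$, each sample of round $m$ has a coefficient of modulus between $c_2/E_m$ and $C/E_m$.

For such a sample $\xi_\iota$, let $B_\iota$ be the event that $F_m$, with the term in $\xi_\iota$ removed, has modulus at most $c_22^{j-1}$. This event is independent of $A_\iota$. By (24), $\mathbb P(B_\iota)\ge1/2$ for all late samples. On $A_\iota\cap B_\iota$ we have $|F_m|\ge c_2\sqrt{v_m}/4$.

Beyond any given round, choose finitely many samples with $z=\sum\mathbb P(A_\iota)\in[1/4,1/2]$. Bonferroni's inequality gives

$$
\mathbb P\Big(\bigcup_\iota(A_\iota\cap B_\iota)\Big)\ge\frac z2-\frac{z^2}2\ge\frac3{32}.
$$

This contradicts (24). ∎

**Proof of Corollary 1.** Work on the space carrying (21). Interpolate $V_T$ and $v_T$ linearly to $V(t)$ and $v(t)$. For $t>0$, put $\widehat M(t)=\lceil t\rceil(\bar y_{\lceil t\rceil}-x^\star)$ and $\widehat V(t)=\widehat V_{\lceil t\rceil}$. The oscillation of $M$ on $[m,m+1]$ is $O(\sqrt{\log m})$ almost surely. By (C1) and the hypotheses,

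$$
\|\widehat M(t)-M(t)\|=o(\sqrt{v(t)}),\qquad\|\widehat V(t)-V(t)\|=o(v(t)).\tag{25}
$$

Let $\mathcal L_\rho(x,V)=x^\top(V+\rho I)^{-1}x-\log\det(I+V/\rho)$. Coverage at every round means $\sup_t\mathcal L_\rho(\widehat M(t),\widehat V(t))\le2\log(1/\alpha)$.

Fix a large constant $H$, and consider first the times with $v(t)\ge H\rho$. Apply (10), in continuous time, on each range $2^i\rho\le v(t)\le2^{i+1}\rho$. It shows that

$$
\|M(t)\|^2\le v(t)\sqrt{\log(v(t)/\rho)}
$$

at all these times, except with probability at most $C\sum_{i\ge\lfloor\log_2H\rfloor}e^{-c\sqrt i}$.

Given $\varepsilon>0$, there is $\vartheta>0$ such that the following holds for large $\rho$. With probability at least $1-\varepsilon$, whenever $v(t)\ge\rho$ we have $V(t),\widehat V(t)\succeq\vartheta v(t)I$ and $\|\widehat M(t)-M(t)\|\le\sqrt{v(t)}$. On the intersection of the two events, both $\mathcal L_\rho(M,V)$ and $\mathcal L_\rho(\widehat M,\widehat V)$ are at most

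$$
4\vartheta^{-1}\sqrt{\log(v/\rho)}-\log(1+\vartheta v/\rho)\qquad(v\ge H\rho).
$$

This is negative once $H$ is large. The same bound shows that $\mathcal L_\rho(M(t),V(t))\to-\infty$ almost surely for each fixed $\rho$.

On the remaining times, $v(t)\le H\rho$, the supremum of $\|M(t)\|/\sqrt\rho$ is tight by (10), and $V(t)/\rho$ is bounded. We have $\mathcal L_\rho(x,V)=\mathcal L_1(x/\sqrt\rho,V/\rho)$, and $\mathcal L_1$ is uniformly continuous on compact sets. With (25) and the preceding bound, this gives

$$
\sup_t\mathcal L_\rho(\widehat M(t),\widehat V(t))-\sup_t\mathcal L_\rho(M(t),V(t))\to0
$$

in probability as $\rho\to\infty$.

Finally, $\exp\{\mathcal L_\rho(M,V)/2\}$ is the mixture of $\exp(\theta^\top M-\theta^\top V\theta/2)$ over $\theta\sim N(0,I/\rho)$. It is a continuous nonnegative martingale that starts at one and tends to zero. Optional stopping gives $\mathbb P(\sup_t\mathcal L_\rho(M,V)>y)=e^{-y/2}$ for every $y>0$. This law is continuous and does not depend on $\rho$. Taking $y=2\log(1/\alpha)$ completes the proof. ∎
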